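# GAUSSIAN IMPORTANCE SAMPLING & STRATIFICATION: SHARP SMALL-VOLATILITY LOWER BOUNDS NEAR THE MONEY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glasserman, Heidelberger and Shahabuddin price options by shifting the mean of a Gaussian vector to an optimal drift and stratifying along that drift. We determine how far this method can be improved when the payoff is the positive part of a smooth function, the option is near the money, the strata may be arbitrarily fine, and the volatility tends to zero. We find the leading term of the least variance over all Gaussian sampling densities, all choices of $k$ stratification directions and all allocations. It is a universal function of moneyness times the sum of the squared principal curvatures of the exercise boundary, with the $k-1$ largest omitted. For an at-the-money arithmetic Asian call and one direction, the best drift and direction gain less than a factor 1.72 under proportional allocation. The best Gaussian density and allocation gain less than a factor 9.92. For a class of quadratic payoffs of unrestricted dimension, we also bound the worst-case error of every adaptive randomized algorithm that uses values and gradients. At the money this bound is asymptotically exact, and the original method comes within a factor 1.73 of it in mean square error.

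## 1 INTRODUCTION

We consider the estimation of $E[G(Z)^+]$, where $Z\sim N(0,I_m)$ and $G$ is smooth. Asian, basket and spread options have this form. Glasserman, Heidelberger and Shahabuddin (1999), cited below as GHS99, sample from $N(\mu,I_m)$, where $\mu$ maximizes payoff times density, and then stratify along $\mu$.

The companion paper, Glasserman, Heidelberger and Shahabuddin (1998), cited as GHS98, studies the computation of $\mu$. It gives a closed form approximation $\tilde\mu$ whose relative error vanishes with the volatility $\delta$. It reports a variance reduction of about 1,300 for an at-the-money Asian call, and it observes that unfinished optimization can work as well as exact optimization. These findings leave open how much a better drift, direction or covariance could gain.

The closest earlier results are the following.

- GHS99 identify the variance left by infinitely fine stratification, and find the best direction when the logarithm of the payoff is quadratic. That model does not describe a near-the-money option, whose payoff vanishes with probability bounded away from zero.
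- Etoré et al. (2011) treat several directions and general allocations. Having no closed form for the best direction, they search for it numerically, and observe that $\mu$ is not always the best choice.
- Jourdain, Lapeyre and Sabino (2011) and Arandjelović and Cheridito (2026) study other ways to choose the stratification variables. Hintz et al. (2021) optimize the density of a given variable.
- Rogers and Shi (1995) exploit the small conditional variance of an Asian average given a linear functional.
- Boundary curvature is classical in rare event asymptotics (Breitung 1984). Wang, Katsevich and Tong (2026) and Li et al. (2026) use it to construct rare event samplers.

To our knowledge, no earlier result gives a sharp lower bound for near-the-money payoffs that holds jointly over densities, directions and allocations. Theorem 1 gives one as $\delta\to0$, with designs that attain it. Theorem 2 finds the limiting variance of the GHS98 method. It shows that, with one direction and identity covariance, two gradient evaluations suffice to reach the bound. It also shows that for moderately in-the-money options, iterating from $\tilde\mu$ to $\mu$ generically *increases* the limiting variance.

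Theorem 3 removes all restrictions on the algorithm, at the price of taking the worst case over high-dimensional quadratic payoffs. It builds on trace estimation. For quadratic form queries, Wimmer, Wu and Zhang (2014) find the best linear nonadaptive unbiased estimator, and the optimal order for adaptive ones. We use the Gaussian conditioning argument that Jiang et al. (2021) apply to matrix-vector queries; see also Braverman et al. (2020). We obtain the exact asymptotic constant for the option price, which is a nonlinear function of the matrix.

## 2 BACKGROUND AND THE CLASS OF ALGORITHMS

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Write $\gamma$ for the standard normal law on any subspace, and $\|\cdot\|_F$ for the Frobenius norm.

An optimal drift $\mu$ is a maximizer of $G(z)^+e^{-z'z/2}$. With $t(b)=(\sqrt{b^2+4}-b)/2$, the refined fixed point iteration of GHS98 can be written

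$$
\mu_{i+1}=t\!\left(\frac{G(\mu_i)-\nabla G(\mu_i)'\mu_i}{\|\nabla G(\mu_i)\|}\right)\frac{\nabla G(\mu_i)}{\|\nabla G(\mu_i)\|},\qquad \mu_0=0. \tag{1}
$$

Their closed form approximation is $\tilde\mu=\mu_1$. Scaling $G$ affects neither these vectors nor any ratio of variances. We therefore work with $g=G/\|\nabla G(0)\|$ and estimate $\alpha=E[g(Z)^+]$.

A *design with $k$ directions*, $1\le k<m$, consists of:

- a nondegenerate sampling law $Q=N(\theta,\Sigma)$;
- a $k$-dimensional subspace $L$, with $X$ and $Y$ denoting the projections of $Z$ on $L$ and $L^\perp$;
- a finite partition of $L$ into strata $A_i$, with $p_i=Q(X\in A_i)>0$;
- sampling fractions $q_i>0$ that sum to one.

Let $W=g(Z)^+(d\gamma/dQ)(Z)$. Apart from rounding, the stratified estimator based on $N$ samples has variance $V/N$, where

$$
V=\sum_i \frac{p_i^2}{q_i}\operatorname{Var}_Q(W\mid X\in A_i).
$$

The allocation is *proportional* if $q_i=p_i$. We study three infima of $V$ over designs with $k$ directions:

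- $V_{1,k}$, with $\Sigma=I$ and proportional allocation;
- $V_{2,k}$, with $\Sigma=I$ and any allocation;
- $V_{3,k}$, with any $\Sigma$ and any allocation.

The drift, the subspace and the strata are free in all three. We write $V(\theta)$ for the infimum over strata alone when $Q=N(\theta,I)$, $L=\operatorname{span}(\theta)$ and allocation is proportional. Thus $V(\mu)$ is the variance of the GHS98 method with fine strata.

Let $\ell(y|x)$ be the density of $Y$ given $X=x$ under $Q$, relative to $\gamma$. Set

$$
s(x)^2=\operatorname{Var}_Q\!\left(\frac{g(x+Y)^+}{\ell(Y|x)}\,\Big|\,X=x\right).
$$

The next lemma is essentially contained in GHS99 and Etoré et al. (2011). A short proof is included in Appendix A.

**Lemma 1** *Every design satisfies*

$$
V\ge\Big(\int s\,d\gamma\Big)^2. \tag{2}
$$

*If $\Sigma=I$, allocation is proportional and $\theta_L$ is the mean of $X$, then*

$$
V\ge\int s(x)^2e^{-\theta_L'x+\|\theta_L\|^2/2}\,\gamma(dx). \tag{3}
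$$

*If $E_QW^2<\infty$, equality is approached in (3) by refining the strata, and in (2) by also optimizing the allocation.*

## 3 THE LEAST ATTAINABLE VARIANCE

As in GHS98, let $G(z)=\tilde G(\delta z,\delta)$, with $m$ fixed and $\delta\to0$. Derivatives of $\tilde G$ are taken in its first argument.

**Assumption 1**

**(a)** *$\tilde G(\cdot,\delta)$ is twice continuously differentiable, $\nabla\tilde G$ and $\nabla^2\tilde G$ are continuous at $(0,0)$, and $\nabla\tilde G(0,0)\ne0$.*

**(b)** *The moneyness $b_\delta=G(0)/\|\nabla G(0)\|$ has a finite limit $b$.*

**(c)** *$\|\nabla^2\tilde G(x,\delta)\|\le Ce^{C\|x\|}$ for some $C$, all $x$ and all small $\delta$.*

Part (b) is what we mean by near the money. It corresponds to the scaling $K=S_0(1+O(\delta))$ of the strike in GHS98, with either sign of $b$ allowed. Strikes at a fixed distance from the money are not covered.

Let $u_\delta=\nabla g(0)$, a unit vector with limit $u$, and let $H=\nabla^2\tilde G(0,0)/\|\nabla\tilde G(0,0)\|$. Taylor's theorem gives

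$$
g(z)=b_\delta+u_\delta'z+\tfrac{\delta}{2}z'Hz+\delta r_\delta(z). \tag{4}
$$

Here $r_\delta$ and $\nabla r_\delta$ tend to zero locally uniformly, and $|r_\delta(z)|\le Ce^{C\|z\|}$ for some $C$. Define

$$
P=I-uu',\qquad h=PHu,\qquad \Gamma=PHP,\qquad \Lambda_k=\sum_{j=k}^{m-1}\lambda_j^2,
$$

where $|\lambda_1|\ge\dots\ge|\lambda_{m-1}|$ are the eigenvalues of $\Gamma$ on $u^\perp$. To first order and up to sign, the $\delta\lambda_j$ are the principal curvatures of the boundary $\{G=0\}$.

To see what to expect, take $u_\delta=u$ and stratify along $u+\delta ah$, with coordinate $x$. Add a drift $\delta\eta$ orthogonal to this direction. Where the payoff is positive, the part of $g/\ell$ that depends on $y$ is approximately

$$
\delta\big[(x-a)h-(b+x)\eta\big]'y+\tfrac\delta2\,y'\Gamma y.
$$

The linear term vanishes for every $x$ if $a=-b$ and $\eta=h$. The GHS98 method has $a=t(b)$ and $\eta=0$. The quadratic term survives either choice, and the theorem says exactly how much of it any design can remove.

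**Theorem 1** *Suppose Assumption 1 holds and $1\le k<m$. Then*

$$
\lim_{\delta\to0}\frac{V_{i,k}}{\delta^2}=\frac12\,c_i(b)\,\Lambda_k,\qquad i=1,2,3,
$$

*where, with $\xi\sim N(b,1)$,*

$$
c_1(b)=\min_\tau e^{\tau^2}\Phi(b-\tau),\qquad c_2(b)=\Phi(b)^2,\qquad c_3(b)=\Big(\min_\beta E\big[|1-\beta\xi|\mathbf 1_{\{\xi>0\}}\big]\Big)^2 .
$$

**Remark 1:** The variance of standard simulation tends to $\operatorname{Var}(\xi^+)$. If $\Lambda_k>0$, the best variance reduction factor is therefore asymptotic to $2\operatorname{Var}(\xi^+)/(c_i(b)\Lambda_k\delta^2)$.

**Remark 2:** The lower bounds for $i=2,3$ use only (2). They remain valid if the marginal law of $X$ is replaced by any positive density, or if any function of $X$ is used as a control variate.

The proof is in Appendix A. The main difficulty is that a design may depend on $\delta$ in any way, so it cannot be assumed to have an expansion. We show that variance $O(\delta^2)$ forces $L$ to pass within $O(\delta)$ of $u_\delta$, and forces the conditional sampling law to be within $O(\delta)$ of $\gamma$.

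We now locate the GHS98 method relative to this bound. Put $t=t(b)$ and

$$
J(a)=e^{t^2}\int_{-b}^\infty\Big[\tfrac12\Lambda_1+(x-a)^2\|h\|^2\Big]\varphi(x+t)\,dx. \tag{5}
$$

**Theorem 2** *Suppose Assumption 1 holds, and let $\delta\to0$.*

**(a)** *$V(\tilde\mu)/\delta^2\to J(0)$. Also, $V(\mu_i)/\delta^2\to J(t)$ for each fixed $i\ge2$, and $V(\mu)/\delta^2\to J(t)$ for any choice of optimal drifts $\mu$.*

**(b)** *If $b\ge1/\sqrt6$ and $h\ne0$, then $J(t)>J(0)$.*

**(c)** *Let $\tau$ attain the minimum in $c_1(b)$, and set*

$$
\hat h=\frac{(I-u_\delta u_\delta')\nabla g(\tilde\mu)}{\|\tilde\mu\|},\qquad v=u_\delta-b_\delta\hat h,\qquad \theta=\tau v+\hat h. \tag{6}
$$

*Sample from $N(\theta,I)$ and stratify sufficiently finely along $v$. Then $V/\delta^2\to c_1(b)\Lambda_1/2$ under proportional allocation, and $V/\delta^2\to c_2(b)\Lambda_1/2$ under optimal allocation.*

**Remark 3:** Formula (6) uses the gradients at $0$ and at $\tilde\mu$, the same two that (1) uses to compute $\mu_2$. To first order, $v$ is the direction of the gradient at $-bu$, where the linearized boundary is closest to the origin.

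**Remark 4:** Part (b) concerns the limit of fine strata. The constant $1/\sqrt6$ is chosen to keep the proof short. Numerical evaluation of (13) below puts the change of sign near $b=0.06$.

The proof of Theorem 2 is in Appendix B.

## 4 COMPUTATIONAL CONSEQUENCES

In this section we evaluate the possible gain for two options, and then ask whether an entirely different algorithm could do better.

At the money, $b=0$ and $t=1$. The minima in Theorem 1 occur at $\tau\approx0.612$ and $\beta=(2\ln2)^{-1/2}$, so

$$
c_1(0)\approx0.39306,\qquad c_2(0)=\tfrac14,\qquad c_3(0)=\big(2\Phi(\sqrt{2\ln2})-\tfrac32\big)^2\approx0.068104 .
$$

Integration in (5) gives

$$
\begin{aligned}
J(0)&=e\Phi(-1)\,\Lambda_1/2+e\,[2\Phi(-1)-\varphi(1)]\,\|h\|^2,\\
J(1)&=e\Phi(-1)\,\Lambda_1/2+e\,[5\Phi(-1)-3\varphi(1)]\,\|h\|^2 .
\end{aligned}\tag{7}
$$

Here $e\Phi(-1)\approx0.43127$, and the two coefficients of $\|h\|^2$ are approximately $0.20479$ and $0.18311$.

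No bound on the gain holds for all payoffs. Up to a positive factor, a Black-Scholes forward-start call has $\tilde G(x,\delta)=e^{x_1}(e^{x_2}-1+b\delta)$. Then $\Lambda_1=0$ and $\|h\|=1$, so $V(\mu)$ is of exact order $\delta^2$. The drift $(\delta,0)$ makes $W$ a function of $Z_2$ alone, so $V_{1,1}=0$.

For the Asian call the gain is small. Consider the Black-Scholes arithmetic Asian call with maturity 1, $n\ge2$ equally spaced dates, volatility $\delta$, interest rate $O(\delta^2)$ and $K=S_0$. Assumption 1 holds with $m=n$ and $b=0$.

**Proposition 1** *For this option, with $\nu=n(n+1)$,*

$$
\Lambda_1=\frac{3(\nu-2)(\nu+8)}{175\,n\nu(2n+1)},\qquad \|h\|^2=\frac{(\nu-2)(4\nu-3)}{350\,n\nu(2n+1)} .
$$

*For every $n\ge2$, the limit of $V(\mu)/V_{i,1}$ as $\delta\to0$ is less than $1.72$ for $i=1$, less than $2.71$ for $i=2$, and less than $9.92$ for $i=3$.*

The proof is in Appendix B. Table 1 evaluates the leading terms for the example in Section 4 of GHS98. Its entries come from the formulas and not from simulation. The second row is close to the factor of about 1,300 measured there.

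Table 1: Leading-order variance reduction for the at-the-money Asian call, with $n=16$, $\delta=0.3$ and one direction.

| Design | Variance ratio |
|---|---|
| Drift and direction $\tilde\mu$ | 1,210 |
| Drift and direction $\mu$ | 1,260 |
| Best drift and direction, given by (6) | 2,140 |
| The same, with the best allocation | 3,360 |
| Best Gaussian density, direction and allocation | 12,300 |

Now consider arbitrary algorithms. Fix $b$ and $\delta\in(0,1)$. Let $\mathcal Q_m$ consist of the functions on $\mathbf R^m$ of the form

$$
g(z)=b+u'z+\tfrac\delta2z'Hz,\qquad \|u\|=1,\quad H=H',\quad\|H\|_F\le1,\quad|\operatorname{tr}H|\le1 .
$$

A *call* at $z$ returns both $g(z)$ and $\nabla g(z)$. An algorithm knows $b$, $\delta$ and $m$, makes at most $N$ calls, and returns an estimate $\hat\alpha$. It may be adaptive, randomized and biased.

**Theorem 3**

**(a)** *For all $m\ge2$ and $N\ge1$, every such algorithm satisfies*

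$$
\sup_{g\in\mathcal Q_m}\big(E(\hat\alpha-\alpha)^2\big)^{1/2}\ \ge\ \delta\left[\frac{\Phi(b)-\delta}{\sqrt{2N+160}}-\frac{9}{\sqrt{m-1}}\right].
$$

**(b)** *Let $b\ge0$ and $\epsilon>0$. For each sufficiently small $\delta$ there is an $N_0$ such that the following holds for all $N\ge N_0$, $m\ge2$ and $g\in\mathcal Q_m$. Stratification along $\nabla g(0)$, with zero drift and suitable strata and allocation, has mean square error at most*

$$
(1+\epsilon)\,\frac{\Phi(b)^2\delta^2}{2N}.
$$

**(c)** *If $b=0$, the statement in (b) also holds for drift and direction $\tilde\mu$ with proportional allocation, with the bound multiplied by $4e\Phi(-1)<1.73$.*

For $b\ge0$, the minimax mean square error is thus asymptotic to $\Phi(b)^2\delta^2/(2N)$ as $m\to\infty$, then $N\to\infty$, then $\delta\to0$. The proof is in Appendix C.

Part (a) is informative only when $m$ is much larger than $N$, and (b) and (c) count the initial gradient as one call. For the moderate dimensions of the experiments in GHS98, Theorems 1 and 2 are the relevant results.

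## APPENDIX A

**Proof of Lemma 1:** Let $\sigma(X)^2=\operatorname{Var}_Q(W|X)$ and $\sigma_i^2=\operatorname{Var}_Q(W|X\in A_i)$. Then $\sigma_i^2\ge E_Q[\sigma(X)^2|X\in A_i]$. Under proportional allocation, $V\ge E_Q\sigma(X)^2$. In general, Cauchy-Schwarz gives $V\ge(\sum p_i\sigma_i)^2\ge(E_Q\sigma(X))^2$. Since $\sigma(x)$ is $s(x)$ times the likelihood ratio of $X$, these bounds are (3) and (2).

If $E_QW^2<\infty$, take increasing finite partitions that generate the Borel sets. By martingale convergence, the within-stratum variance tends to $\sigma(X)^2$ in $L^1$. Also, the infimum of $V$ over allocations is $(\sum p_i\sigma_i)^2$. Both bounds are therefore approached. □

We use the following reduction twice. If subspaces $L_\delta$ converge to $L$, choose orthogonal matrices $O_\delta\to I$ with $O_\delta L=L_\delta$. Then $g\circ O_\delta$ satisfies (4) with the same $b_\delta$, $u$ and $H$, and with $u_\delta$ replaced by $O_\delta'u_\delta$. After rotating the design as well, we may take $L$ to be fixed.

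Let $\Pi$ be the projection on $L^\perp$, and for $x\in L$ write $\xi=b+u'x$. Given $w,\eta\in L^\perp$, a linear map $A:L\to L^\perp$ and a symmetric map $B$ on $L^\perp$, define

$$
s_*(x)^2=\big\|w+\Pi Hx-\xi(\eta+Ax)\big\|^2+\tfrac12\big\|\Pi H\Pi-\xi B\big\|_F^2 . \tag{8}
$$

This is the variance, under $y\sim\gamma$, of the polynomial

$$
\big(w+\Pi Hx-\xi(\eta+Ax)\big)'y+\tfrac12y'(\Pi H\Pi-\xi B)y. \tag{9}
$$

**Lemma 2** *Suppose $L_\delta\to L$ with $u\in L$, and let $w_\delta$ be the projection of $u_\delta$ on $L_\delta^\perp$. Let $Q$ be the product of $N(\theta_\delta,I)$ on $L_\delta$ and $N(\eta_\delta,I+\delta B_\delta)$ on $L_\delta^\perp$. Suppose*

$$
\theta_\delta\to\tau u,\qquad w_\delta/\delta\to w,\qquad \eta_\delta/\delta\to\eta,\qquad B_\delta\to B.
$$

*Then $E_QW^2<\infty$ for small $\delta$. With $A=0$ in (8), the right sides of (2) and (3), divided by $\delta^2$, converge respectively to*

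$$
\Big(\int_{\xi>0}s_*\,d\gamma\Big)^2\qquad\text{and}\qquad\int_{\xi>0}s_*^2\,e^{-\tau u'x+\tau^2/2}\,d\gamma .
$$

**Proof of Lemma 2:** Rotate so that $L$ is fixed. Let $(X,Y_0)$ be standard normal, and put $Y=\eta_\delta+(I+\delta B_\delta)^{1/2}Y_0$ and $\xi_\delta=b_\delta+u_\delta'X$. By (4) and dominated convergence, the following expansions hold in $L^p$ for every finite $p$:

$$
g(X+Y)=\xi_\delta+\delta D_1+o(\delta),
$$

$$
1/\ell(Y|X)=\det(I+\delta B_\delta)^{1/2}e^{(\|Y_0\|^2-\|Y\|^2)/2}=1-\delta D_2+o(\delta),
$$

where

$$
D_1=w'Y_0+\tfrac12(X+Y_0)'H(X+Y_0),\qquad D_2=\eta'Y_0+\tfrac12(Y_0'BY_0-\operatorname{tr}B).
$$

For real $a$ and $c$,

$$
|(a+c)^+-a^+-c\mathbf 1_{\{a>0\}}|\le|c|\,\mathbf 1_{\{|a|\le|c|\}}. \tag{10}
$$

Since $\xi_\delta\to\xi\ne0$ almost surely, it follows that

$$
g(X+Y)^+/\ell(Y|X)=\xi_\delta^++\delta\mathbf 1_{\{\xi>0\}}(D_1-\xi D_2)+o(\delta)
$$

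in every such $L^p$. Given $X$, the first term is constant and $D_1-\xi D_2$ has variance $s_*(X)^2$. The conditional Minkowski inequality now gives $s/\delta\to s_*\mathbf 1_{\{\xi>0\}}$ in $L^4(\gamma)$. The exponential weight in (3) converges in $L^2(\gamma)$, and all the assertions follow by Hölder's inequality. □

**Proof of Theorem 1, upper bound:** Let $e_1,\dots,e_{k-1}\in u^\perp$ be orthonormal eigenvectors of $\Gamma$ for $\lambda_1,\dots,\lambda_{k-1}$. Take

$$
L_\delta=\operatorname{span}(u_\delta-\delta bh,\ e_1,\dots,e_{k-1}).
$$

Then $w=b\Pi h$, $\|\Pi H\Pi\|_F^2=\Lambda_k$, and $\Pi Hx=(u'x)\Pi h$ for $x\in L$. Choose $\eta=\Pi h$ and $B=\beta\Pi H\Pi$. The first term of (8) vanishes, so

$$
s_*=|1-\beta\xi|\sqrt{\Lambda_k/2}.
$$

Apply Lemmas 1 and 2. Use $\beta=0$ and the minimizing $\tau$ for $i=1$, use $\beta=0$ for $i=2$, and use the minimizing $\beta$ for $i=3$.

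**Proof of Theorem 1, lower bound:** Take a sequence $\delta\to0$ and designs in the given class along which $V/\delta^2$ tends to $\liminf V_{i,k}/\delta^2$. By the upper bound, $V=O(\delta^2)$. We pass to subsequences freely. The set of $k$-dimensional subspaces is compact, so after rotating we may assume $L$ is fixed. Under $Q$, the law of $Y$ given $X=x$ has the form $N(\eta_\delta+A_\delta x,S_\delta)$.

*Step 1: the design converges.* Let $\bar g_\delta(x)=\int g(x+y)^+\gamma(dy)$. By Cauchy-Schwarz,

$$
s(x)\ge\int\big|g(x+y)^+-\bar g_\delta(x)\ell(y|x)\big|\,\gamma(dy).
$$

By (2), we may assume $s(x)\to0$ for almost every $x$. Also, $g(x+y)^+\to(\xi+u'y)^+$ in $L^1(\gamma(dy))$. Let $\bar g_0(x)$ be the integral of this limit. For almost every $x$ with $\bar g_0(x)>0$, we obtain

$$
\ell(y|x)\to(\xi+u'y)^+/\bar g_0(x)\quad\text{in }L^1(\gamma(dy)).
$$

A limit of Gaussian laws is Gaussian, and if it has a density, that density is positive almost everywhere. If $u\notin L$, then $\bar g_0>0$ everywhere and the limit above vanishes on a half-space, which is impossible. Hence $u\in L$.

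The limit therefore equals 1 for almost every $x$ with $\xi>0$. Applying this at $k+1$ affinely independent points gives $\eta_\delta\to0$, $A_\delta\to0$ and $S_\delta\to I$. Moreover $w_\delta=\Pi u_\delta\to0$.

*Step 2: it converges at rate $\delta$.* Put

$$
\rho=\delta+\|w_\delta\|+\|\eta_\delta\|+\|A_\delta\|+\|S_\delta-I\|,
$$

so that $\rho\to0$. We may assume that

$$
(\delta,w_\delta,\eta_\delta,A_\delta,S_\delta-I)/\rho\to(\kappa,w,\eta,A,B)\ne0.
$$

Fix $x$ with $\xi>0$, and let $f(y)=g(x+y)^+/\ell(y|x)$. For each fixed $y$, we have $g(x+y)\to\xi$ and $\ell(y|x)\to1$. More precisely,

$$
\begin{aligned}
g(x+y)-g(x)&=\rho\big[w'y+\kappa y'Hx+\tfrac\kappa2y'Hy\big]+o(\rho),\\
\ln\ell(y|x)-\ln\ell(0|x)&=\rho\big[(\eta+Ax)'y+\tfrac12y'By\big]+o(\rho).
\end{aligned}
$$

Thus $(f(y)-f(0))/\rho$ tends to (9), with $\kappa H$ in place of $H$. Now

$$
s(x)^2=\tfrac12\iint(f(y)-f(\bar y))^2\,\ell(y|x)\,\ell(\bar y|x)\,\gamma(dy)\,\gamma(d\bar y).
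$$

By Fatou's lemma, $\liminf s(x)^2/\rho^2$ is at least (8), again with $\kappa H$ in place of $H$.

Suppose $\kappa=0$. Then $\int s\,d\gamma/\rho\to0$ by (2). A second use of Fatou's lemma shows that the polynomials $w-\xi(\eta+Ax)$ and $\xi B$ vanish almost everywhere on $\{\xi>0\}$, and hence identically. Setting $\xi=0$ gives $w=0$. Then $\eta$, $A$ and $B$ vanish too, a contradiction.

So $\rho=O(\delta)$, and we may repeat the argument with $\delta$ in place of $\rho$. For the resulting limits $w,\eta,A,B$,

$$
\liminf s(x)/\delta\ge s_*(x)\quad\text{whenever }\xi>0. \tag{11}
$$

If $\Sigma=I$, then $A=0$ and $B=0$.

*Step 3: the other $k-1$ directions.* Let $P_2$ be the projection on $L\cap u^\perp$, so that $P=P_2+\Pi$. Fix $u'x$, and let $P_2x$ be normal with identity covariance and any mean. The vector $\zeta=w+\Pi Hx-\xi(\eta+Ax)$ is then Gaussian.

A normal variable has mean absolute value at least $\sqrt{2/\pi}$ times its standard deviation. Jensen's inequality therefore gives

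$$
(E\|\zeta\|)^2\ge\sum_j(E|\zeta_j|)^2\ge\frac2\pi\big\|(\Pi H-\xi A)P_2\big\|_F^2 .
$$

Set $R=\Pi\Gamma$ and $R_1=AP_2+B\Pi$. Using Jensen's inequality again, and the fact that $2/\pi>1/2$,

$$
(Es_*)^2\ge(E\|\zeta\|)^2+\tfrac12\|\Pi H\Pi-\xi B\|_F^2\ge\tfrac12\|R-\xi R_1\|_F^2 .
$$

The matrix $\Gamma-R=P_2\Gamma$ has rank at most $k-1$. By the Eckart-Young theorem on best low-rank approximation, $\|R\|_F^2\ge\Lambda_k$.

We may assume $\Lambda_k>0$, since otherwise there is nothing to prove. Put $\beta=\operatorname{tr}(R'R_1)/\|R\|_F^2$, which does not depend on $x$. Projecting $R-\xi R_1$ on $R$ gives

$$
Es_*\ge|1-\beta\xi|\sqrt{\Lambda_k/2}, \tag{12}
$$

with $\beta=0$ when $\Sigma=I$.

*Step 4: conclusion.* For $i=2,3$, combine (2), (11), (12) and Fatou's lemma.

For $i=1$, note from (12) that $s_*>0$ on a subset of $\{\xi>0\}$ of positive measure. If $\|\theta_L\|\to\infty$, the weight in (3) tends to infinity pointwise. Then (11) and Fatou's lemma contradict $V=O(\delta^2)$.

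We may thus assume $\theta_L\to\theta_0$, and we put $\tau=u'\theta_0$. The limiting weighted measure in (3) is $e^{\|\theta_0\|^2}$ times $N(-\theta_0,I)$. Since (12) allows any mean, Fatou's lemma and $Es_*^2\ge(Es_*)^2$ give

$$
\lim V/\delta^2\ge e^{\tau^2}\Phi(b-\tau)\Lambda_k/2\ge c_1(b)\Lambda_k/2.\qquad\square
$$

## APPENDIX B

**Proof of Theorem 2:** (a) We have $\tilde\mu=t(b_\delta)u_\delta$. By (1), (4) and induction, $\mu_i\to tu$ for each $i\ge1$.

By (4), $g(z)^+e^{-z'z/2}$ converges uniformly on $\mathbf R^m$ to $(b+u'z)^+e^{-z'z/2}$. This limit vanishes at infinity and has the unique maximizer $tu$. Hence $\mu\to tu$. The first order condition is $\mu=\nabla g(\mu)/g(\mu)$, with $g(\mu)>0$.

Thus $\mu$, and each $\mu_i$ with $i\ge2$, is a positive multiple of $\nabla g(z_\delta)$ for some $z_\delta\to tu$. By (4),

$$
\frac{\nabla g(z_\delta)}{\|\nabla g(z_\delta)\|}=u_\delta+\delta th+o(\delta).
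$$

Lemma 2 applies with $\tau=t$, $\eta=0$, $B=0$ and $w=-ah$. Here $a=0$ for $\tilde\mu$ and $a=t$ in the other cases. By (8),

$$
s_*(xu)^2=(x-a)^2\|h\|^2+\Lambda_1/2.
$$

Since $e^{-tx+t^2/2}\varphi(x)=e^{t^2}\varphi(x+t)$, Lemmas 1 and 2 give the limit $J(a)$.

(b) Direct integration gives

$$
J(t)-J(0)=te^{t^2}\|h\|^2\big[3t\Phi(b-t)-2\varphi(b-t)\big]. \tag{13}
$$

Put $y=t-b=2t-1/t$ and $\lambda=\varphi(y)/\Phi(-y)$. A standard normal conditioned to exceed $y$ has variance $1+y\lambda-\lambda^2>0$. Hence $2\lambda<y+\sqrt{y^2+4}$, which is the inequality of Birnbaum (1942).

If $b\ge1/\sqrt6$, then $t^2\le2/3$, so $y^2+4=4t^2+t^{-2}\le(t+1/t)^2$. Therefore $2\lambda<3t$, and (13) is positive.

(c) By (4), $\hat h=\delta h+o(\delta)$. Lemma 2 applies with $w=bh$, $\eta=h$ and $B=0$. Then $s_*^2=\Lambda_1/2$, and both limits follow from Lemmas 1 and 2. □

**Proof of Proposition 1:** Up to a positive factor and an additive constant, $\tilde G(x,0)=\sum_{i=1}^ne^{a_i'x}$, where $a_i'a_j=M_{ij}/n$ and $M_{ij}=\min(i,j)$. Its gradient at zero is $\sum a_i$ and its Hessian is $\sum a_ia_i'$. Let $m_j$ be the sum of the entries of $M^j$. Then

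$$
(u'Hu)^2=\frac{(m_2/m_1)^2}{nm_1},\qquad\|Hu\|^2=\frac{m_3/m_1}{nm_1},\qquad\|H\|_F^2=\frac{\operatorname{tr}M^2}{nm_1}.
$$

The row sums of $M$ are $r_i=i(2n+1-i)/2$. We have $m_1=\sum r_i$, $m_2=\sum r_i^2$ and $m_3=\sum_j(\sum_{i\ge j}r_i)^2$. Summing powers gives

$$
m_1=\frac{\nu(2n+1)}6,\qquad\frac{m_2}{m_1}=\frac{2\nu+1}5,\qquad\frac{m_3}{m_1}=\frac{68\nu^2+65\nu+18}{420},\qquad\operatorname{tr}M^2=\frac{\nu(\nu+1)}6 .
$$

The stated formulas follow from

$$
\|h\|^2=\|Hu\|^2-(u'Hu)^2,\qquad \Lambda_1=\|H\|_F^2-2\|Hu\|^2+(u'Hu)^2.
$$

In particular, $2\|h\|^2/\Lambda_1=(4\nu-3)/(3\nu+24)<4/3$. By (7), $2J(1)/\Lambda_1<0.6755$. By Theorems 1 and 2, the limit of $V(\mu)/V_{i,1}$ is $2J(1)/(c_i(0)\Lambda_1)$, which gives the three bounds. □

## APPENDIX C

**Proof of Theorem 3(a):** We use the following case of the van Trees inequality (Gill and Levit 1995). Let $T$ have density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$, which has Fisher information $4\pi^2$. Let $\psi$ be continuously differentiable. Let $\hat\psi$ be a possibly randomized function of $N$ observations that, given $T$, are independent $N(T,2)$. Then

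$$
E(\hat\psi-\psi(T))^2\ge\frac{(E\psi'(T))^2}{N/2+4\pi^2}. \tag{14}
$$

Put $d=m-1$. We may assume $d\ge81$, $N\le d$ and $\delta<\Phi(b)$, since otherwise the claimed bound is negative.

Let $U$ be a symmetric $d\times d$ matrix, independent of $T$. Its entries on and above the diagonal are independent centered normals, of variance 2 on the diagonal and 1 above it. This law is invariant under orthogonal changes of basis. Take $u$ to be the last coordinate vector, and let $H$ act on the first $d$ coordinates as

$$
H=\frac{U+TI}{d+\sqrt d},
$$

with last row and column zero. With $(Y,X)$ standard normal on $\mathbf R^d\times\mathbf R$, put

$$
\alpha(H)=E\big[(b+X+\delta Y'HY/2)^+\mid H\big],\qquad\psi(T)=E[\alpha(H)\mid T].
$$

If $g\notin\mathcal Q_m$, we let the algorithm stop within $N$ calls and return any value.

*Step 1: what the calls reveal.* A call at $(y,x)$ is determined by $(U+TI)y$. By linearity, we may assume that the algorithm receives this product for $N$ adaptively chosen orthonormal vectors $y_1,\dots,y_N$.

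Suppose that, given $T$ and the first $j-1$ answers, the compression of $U$ to the orthogonal complement of $y_1,\dots,y_{j-1}$ has the law above in dimension $d-j+1$. Choose an orthonormal basis of that complement starting with $y_j$. The components of the next answer along earlier queries are known by symmetry. Its component along $y_j$ is $N(T,2)$, and its other components are independent $N(0,1)$. The remaining block of $U$ is independent of these, so the hypothesis holds at the next step.

The whole run can therefore be simulated from $N$ independent $N(T,2)$ variables and independent randomness. Hence (14) applies to $\hat\alpha$.

*Step 2: the slope of $\psi$.* We have $E[\|H\|_F^2|T]\le1$ and $E[(\operatorname{tr}H)^2|T]\le1$, so $E[(Y'HY)^2|T]\le3$. Since $\Phi$ is $0.4$-Lipschitz and $E\|Y\|^4=d^2+2d$, Cauchy-Schwarz gives

$$
\psi'(T)=\frac{\delta\,E\big[\|Y\|^2\,\Phi(b+\delta Y'HY/2)\mid T\big]}{2(d+\sqrt d)}\ge\frac\delta2\,(1-d^{-1/2})(\Phi(b)-\delta). \tag{15}
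$$

*Step 3: $\psi(T)$ is close to the price.* The gradient of $\alpha(H)$ in $H$ is $\frac\delta2E[YY'\mathbf 1_{\{g>0\}}|H]$. This matrix lies between $0$ and $\frac\delta2I$, so its Frobenius norm is at most $\delta\sqrt d/2$. The matrix $U/\sqrt2$ is standard normal for the Frobenius inner product. The Gaussian Poincaré inequality, $\operatorname{Var}f\le E\|\nabla f\|^2$, therefore gives

$$
E(\alpha(H)-\psi(T))^2\le\delta^2/(2d).
$$

*Step 4: restriction to $\mathcal Q_m$.* The variable $\|U\|_F^2$ has mean $d(d+1)$ and variance $4d(d+1)$. If $\|H\|_F>1$, then $\|U\|_F>d+\sqrt d/2$, so $\|U\|_F^2$ exceeds its mean by at least $\frac34d^{3/2}$. If $|\operatorname{tr}H|>1$, then $|\operatorname{tr}U|>d/2$, and $\operatorname{tr}U$ has variance $2d$. By Chebyshev's inequality each event has probability at most $8/d$. Thus $g\notin\mathcal Q_m$ with probability at most $16/d$.

The values of $\psi$, and the prices of all members of $\mathcal Q_m$, lie within $\delta$ of $E(b+X)^+$. We may truncate $\hat\alpha$ to this interval without increasing its error on $\mathcal Q_m$. Then $|\hat\alpha-\psi(T)|\le2\delta$.

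Let $\mathcal R$ be the supremum in the theorem. Splitting according to whether $g\in\mathcal Q_m$ gives

$$
\|\hat\alpha-\psi(T)\|_{L^2}\le\mathcal R+\frac{\delta}{\sqrt{2d}}+\frac{8\delta}{\sqrt d}.
$$

By (14) and (15), the left side is at least

$$
\frac{\delta(\Phi(b)-\delta)}{\sqrt{2N+16\pi^2}}-\frac{\delta}{4\pi\sqrt d}.
$$

The result follows because $16\pi^2<160$ and $8+2^{-1/2}+(4\pi)^{-1}<9$. □

**Proof of Theorem 3(b) and (c):** One call at zero gives $u$. Sample from $N(\tau u,I)$, with $\tau=0$ in (b) and $\tau=1$ in (c). Let $X=u'Z$, $Y=PZ$, $\xi=b+X$ and $l=e^{-\tau X+\tau^2/2}$, so that $W=l\,g(Z)^+$.

Use interval strata with a boundary at $X=-b$, and set $q_i=p_i/\omega$. In (c), take $\omega=1$. In (b), fix a small $\epsilon_1>0$ and take $\omega=\Phi(b)/(1-\epsilon_1)$ on $\{\xi>0\}$ and $\omega=\Phi(-b)/\epsilon_1$ elsewhere. Then $V=\|W\|_*^2$, where

$$
\|F\|_*^2=E\big[\omega\,(F-E[F\mid\text{stratum}])^2\big].
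$$

This is a seminorm bounded by $C\|F\|_{L^2}$. Here and below, $C$ depends only on $b$ and $\epsilon_1$.

Put $D=Z'HZ/2$. Its mean and variance are bounded uniformly over $m$ and $\mathcal Q_m$. So is its $L^8$ norm, since Gaussian hypercontractivity gives $\|D\|_{L^8}\le7\|D\|_{L^2}$ for polynomials of degree two. Also,

$$
Q(|\xi|\le\delta|D|)\le Q(|\xi|\le\sqrt\delta)+Q(|D|\ge\delta^{-1/2})\le C\sqrt\delta .
$$

By (10) and Hölder's inequality,

$$
W=F_0(X)+\delta\,l\,\mathbf 1_{\{\xi>0\}}\big[Xh'Y+\tfrac12(Y'\Gamma Y-\operatorname{tr}\Gamma)\big]+F_1,\qquad\|F_1\|_{L^2}\le C\delta^{9/8}.
$$

The function $F_0$ is a linear combination of $l\xi^+$, $l\mathbf 1_{\{\xi>0\}}$ and $lX^2\mathbf 1_{\{\xi>0\}}$, with coefficients bounded by 1. These three functions of $X$ do not depend on $m$, $u$ or $H$. Hence a single finite partition, depending only on $b$, $\delta$ and $\epsilon_1$, ensures $\|F_0\|_*\le\delta^2$.

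The middle term has conditional mean zero given $X$. Therefore

$$
\sqrt V\le\delta\big(\sqrt{\mathcal J}+C\delta^{1/8}\big),\qquad\mathcal J=E\big[\omega\,l^2\mathbf 1_{\{\xi>0\}}(X^2\|h\|^2+\Lambda_1/2)\big].
$$

Note that $\|h\|^2+\Lambda_1/2\le\|H\|_F^2/2\le1/2$.

In (b), $\int_{-b}^\infty x^2\varphi(x)\,dx=\Phi(b)-b\varphi(b)\le\Phi(b)$. Hence $\mathcal J\le\Phi(b)^2/(2(1-\epsilon_1))$.

In (c), $\mathcal J=J(0)$. By (7) and $\Phi(-1)<\varphi(1)$,

$$
\mathcal J\le e\Phi(-1)/2=4e\Phi(-1)\cdot\Phi(0)^2/2.
$$

Finally, assign $\lfloor(N-1)q_i\rfloor$ samples to stratum $i$. The partition and the fractions are fixed, so rounding changes the variance $V/N$ by a factor that tends to 1 uniformly in $m$ and $g$. The estimator is unbiased. Taking $\epsilon_1$ small, then $\delta$ small, then $N$ large completes the proof. □
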